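# A Short Proof that Equilibrium Existence in General-Form Egoistic Election Games Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an election game, every group nominates a candidate and receives the utility that its members expect from the winner. Lin, Lu, Chen and Hung showed that deciding whether a monotone egoistic election game has a pure-strategy Nash equilibrium is NP-complete when the winning-probability function is part of the input, even with two candidates per group. We give a short proof of their theorem. Two groups that never win play matching pennies over which of two other groups is elected. All utilities are 0, 1 or 2, all probabilities are 0 or 1, and no numerical estimate is needed. Separately, we show that their bound on the price of anarchy by the number of groups fails under their literal definition of cross-monotonicity. We prove it for nonnegative utilities and order-preserving rules under a stronger definition.

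*Keywords:* election game, Nash equilibrium, NP-completeness, egoism, monotonicity.

## 1. Introduction

### 1.1. Background and Motivation

A party choosing its nominee must weigh what a candidate offers its own members against that candidate's chance of being elected. Lin, Lu and Chen [1] modeled this choice as a two-player game, in which a winning-probability (WP) function stands in for the voters. Lin, Lu, Chen and Hung [2] extended the model to any number of groups. They assume *egoism*, meaning that a group prefers its own candidates to all others. They also assume *monotonicity*, meaning that a nominee who serves the whole organization at least as well is at least as likely to win.

Such a game may have no pure-strategy Nash equilibrium (PSNE). By Theorem 1 of [2], deciding whether it has one is NP-complete when the WP function is given by an evaluation procedure. The proof makes two groups compete under a power-law WP function whose exponent is $9/10$ or $1$, according to whether a formula is satisfied. It then checks eight best-response inequalities. Four of them need certified bounds on $84^{9/10}$, $99^{9/10}$, $27^{9/10}$ and $31^{9/10}$. We know of no simpler earlier proof.

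### 1.2. Our Contributions

We address two questions.

1. Can this hardness theorem be proved without numerical analysis of a subgame?
2. Does the mechanism behind it affect the price of anarchy (PoA)?

**Our answers are as follows.**

1. Yes. Theorem 1 below is the hardness theorem of [2] with all of its restrictions, and its proof uses only the NP-completeness of SAT. The idea is to separate the groups that can win from the groups that decide the winner. No group then affects its own winning probability, so monotonicity is automatic.
2. Yes. Cross-monotonicity as defined in [2] allows a group to redistribute probability among its rivals, and we use this to obtain five groups with PoA above five. For nonnegative utilities and order-preserving WP functions, the bound of [2] holds under a stronger form of cross-monotonicity.

### 1.3. Related Work

**On succinctly represented games.** Àlvarez, Gabarró and Serna [3] proved NP-completeness of PSNE existence for games in general form with boundedly many actions per player. Schoenebeck and Vadhan [4] studied the corresponding problem for circuit games. The outline of our reduction is standard in this literature and is also the one that [2] adapts from [3]: one player chooses each variable, and a satisfying assignment switches off a subgame without equilibrium. Our contribution is the way this subgame is realized under egoism and monotonicity.

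**On strategic nomination.** Faliszewski et al. [5] and Cechlárová et al. [6] prove hardness of equilibrium nomination under explicit voting rules, for parties that care only about winning. The reductions in [6] use two parties whose best responses cycle. Matching pennies also appears in the study of primaries by Cleveland, de Keijzer and Polukarov [7].

**On impartial selection.** A rule under which nobody influences their own chance of selection is called *impartial*, a notion studied by Holzman and Moulin [8] and Alon et al. [9]. The WP function in our reduction is of this kind, although we need no result about such rules.

### 1.4. Discussion of Our Work and the Organization

**Discussion of our work.** In [2], the two groups whose best responses cycle are also the two that can win. Each deviation therefore trades the nominee's value to the group against the probability of winning, and the numbers must be tuned to balance these effects. Giving the two roles to different groups removes the trade-off. As in [2], the formula is built into the WP function, so the result does not concern a fixed rule such as softmax.

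**Organization of this paper.** Sect. 2 gives the definitions and Sect. 3 proves the hardness theorem. Sect. 4, which that proof does not use, treats the PoA. Sect. 5 lists open questions.

## 2. Preliminaries

We follow the model of [2] and write $[k]=\{1,\dots,k\}$. There are $m\ge2$ groups $\mathcal P_1,\dots,\mathcal P_m$. Group $\mathcal P_i$ has $n_i\ge2$ candidates $x_{i,1},\dots,x_{i,n_i}$, listed in nonincreasing order of their utility to $\mathcal P_i$. Electing $x$ gives utility $u_j(x)$ to $\mathcal P_j$. The *social utility* $u(x)=\sum_j u_j(x)$ lies in $[0,\beta]$ for a given $\beta\ge1$.

A *profile* $\mathbf s=(s_1,\dots,s_m)$ specifies a nominee $x_{i,s_i}$ for each group. The WP function maps it to a probability vector $(p_{1,\mathbf s},\dots,p_{m,\mathbf s})$, and the payoff of $\mathcal P_i$ is

$$r_i(\mathbf s)=\sum_{j\in[m]}p_{j,\mathbf s}\,u_i(x_{j,s_j}).$$

A profile is a *PSNE* if no group can strictly increase its payoff by changing only its own nominee.

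**Definition 1 (Egoistic Property).** The game is *egoistic* if $u_i(x_{i,s})>u_i(x_{j,t})$ for all $i\ne j$, $s\in[n_i]$ and $t\in[n_j]$.

**Definition 2 (Properties of WP Functions).** Call $\mathbf s\to\mathbf s'$ an *upgrade by $\mathcal P_i$* if the two profiles agree outside coordinate $i$ and $u(x_{i,s'_i})\ge u(x_{i,s_i})$. The WP function, and with it the game, is *monotone* if every such upgrade has $p_{i,\mathbf s'}\ge p_{i,\mathbf s}$. A monotone WP function is

- *cross-monotone* if every upgrade by a group $\mathcal P_i$ with $p_{i,\mathbf s'}>p_{i,\mathbf s}$ has $p_{j,\mathbf s'}\le p_{j,\mathbf s}$ for all $j\ne i$;
- *order-preserving* if $u(x_{i,s_i})>u(x_{j,s_j})$ always implies $p_{i,\mathbf s}\ge p_{j,\mathbf s}$.

An instance in *general form* lists $m$, the $n_i$, $\beta$ and the utilities as rationals in binary. It also contains a polynomial-time procedure $\Pi$ that evaluates the WP function exactly, given for example as a Boolean circuit. The problem **EGOISTIC-PSNE-EXIST-GF** asks whether a given egoistic instance has a PSNE.

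## 3. Hardness and Counterexamples

We begin with a four-group game that has no PSNE. Each group has two candidates, and its own candidates are worth 2 to it. The candidates of $\mathcal P_1$ are worth 1 to $\mathcal P_3$, those of $\mathcal P_2$ are worth 1 to $\mathcal P_4$, and all other utilities are 0. Let $\mathcal P_1$ win if $s_3=s_4$, and let $\mathcal P_2$ win otherwise. Then $\mathcal P_3$ and $\mathcal P_4$ play matching pennies:

| $(r_3,r_4)$ | $s_4=1$ | $s_4=2$ |
|---|---|---|
| $s_3=1$ | $(1,0)$ | $(0,1)$ |
| $s_3=2$ | $(0,1)$ | $(1,0)$ |

The reduction adds one group per variable and lets a satisfying assignment settle the election.

**Theorem 1 (NP-completeness in general form; [2, Theorem 1]).** *EGOISTIC-PSNE-EXIST-GF is NP-complete. This remains true for monotone instances with $\beta=200$ and $n_i=2$ for every $i$.*

*Proof.* *NP membership.* Guess a profile. Evaluate $\Pi$ on it and on its $\sum_i(n_i-1)$ unilateral deviations, and compare the payoffs.

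*NP-hardness.* Let $F$ be an instance of SAT, with its variables named $v_5,\dots,v_m$. Create $m$ groups with two candidates each, and set $\beta=200$. For $s\in\{1,2\}$, put

$$u_i(x_{i,s})=2\quad(i\in[m]),\qquad u_3(x_{1,s})=u_4(x_{2,s})=1,$$

and let all other utilities be 0. A profile $\mathbf s$ encodes the assignment in which $v_i$ is true exactly when $s_i=1$. The procedure $\Pi$ gives probability 1 to

$$\begin{cases}\mathcal P_1&\text{if this assignment satisfies }F\text{, or if }s_3=s_4,\\ \mathcal P_2&\text{otherwise.}\end{cases}$$

The instance can be built in polynomial time, and its social utilities lie in $[0,3]$.

*Egoism and monotonicity.* A group values its own candidates at 2 and all others at most 1, so the game is egoistic. The winning group does not depend on $s_1$ or $s_2$, and no $\mathcal P_i$ with $i\ge3$ ever wins. Thus no group can change its own winning probability, and the game is monotone.

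*Case A: $F$ is satisfiable.* Take a profile that encodes a satisfying assignment. After a deviation by any of $\mathcal P_1,\dots,\mathcal P_4$, the winner is still a candidate of $\mathcal P_1$, so no payoff changes. Each remaining group has payoff 0 in every profile. Hence the profile is a PSNE.

*Case B: $F$ is unsatisfiable.* Take any profile. If $s_3=s_4$, then $\mathcal P_4$ raises its payoff from 0 to 1 by switching. If $s_3\ne s_4$, then $\mathcal P_3$ does. Hence there is no PSNE. ∎

**Remark.** These instances also have the other two properties of Definition 2. They are cross-monotone because no upgrade raises the deviator's winning probability. They are order-preserving because the winner always has the largest social utility, 3.

**Remark.** The WP function need not distinguish candidates of equal social utility. For $i\ge3$, we may lower $u_i(x_{i,2})$ to $3/2$. The game stays egoistic and monotone, and no payoff changes because these groups never win. The output of $\Pi$ is then determined by the vector of the nominees' social utilities.

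## 4. Price of Anarchy

The *social welfare* of a profile is $SW(\mathbf s)=\sum_i r_i(\mathbf s)=\sum_i p_{i,\mathbf s}\,u(x_{i,s_i})$. For a game with a PSNE, the PoA is the maximum welfare divided by the least welfare of a PSNE.

Theorem 4 of [2] states that the PoA of an egoistic game is at most $m$ if the WP function is cross-monotone and order-preserving. However, cross-monotonicity places no condition on an upgrade that leaves the deviator's probability unchanged. The freedom used in Sect. 3 also yields a counterexample here.

**Proposition 1.** *There is an egoistic five-group game, with nonnegative utilities and a cross-monotone, order-preserving WP function, whose PoA exceeds 5.*

*Proof.* Let $\beta=200$ and give each group two candidates, with the following utilities.

| candidate | $u_1$ | $u_2$ | $u_3$ | $u_4$ | $u_5$ | $u$ |
|---|---|---|---|---|---|---|
| $x_{1,1}$ | 27 | 0 | 9 | 9 | 9 | 54 |
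| $x_{1,2}$ | 10 | 0 | 0 | 0 | 0 | 10 |
| $x_{2,1},x_{2,2}$ | 9 | 1 | 0 | 0 | 0 | 10 |
| $x_{3,1},x_{3,2}$ | 0 | 0 | 10 | 0 | 0 | 10 |
| $x_{4,1},x_{4,2}$ | 0 | 0 | 0 | 10 | 0 | 10 |
| $x_{5,1},x_{5,2}$ | 0 | 0 | 0 | 0 | 10 | 10 |

The game is egoistic. Let the winning probabilities be

$$\begin{cases}(\tfrac14,\tfrac34,0,0,0)&\text{if }s_1=2,\\ (\tfrac14,\tfrac14,\tfrac14,\tfrac14,0)&\text{if }s_1=1\text{ and }s_5=1,\\ (1,0,0,0,0)&\text{if }s_1=1\text{ and }s_5=2.\end{cases}$$

The only upgrade that changes the deviator's probability is the switch to $x_{1,1}$ when $s_5=2$, and it gives $\mathcal P_1$ probability 1. So the function is monotone and cross-monotone. It is order-preserving because only $x_{1,1}$ has social utility other than 10, and this candidate has maximum probability whenever it is nominated.

At $(2,1,1,1,1)$, group $\mathcal P_1$ receives $37/4$ and would receive $36/4$ by deviating. No other deviation changes any payoff. This profile is therefore a PSNE of welfare 10, whereas $(1,1,1,1,2)$ has welfare 54. ∎

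Call a monotone WP function *strongly cross-monotone* if *every* upgrade by a group $\mathcal P_i$ has $p_{j,\mathbf s'}\le p_{j,\mathbf s}$ for all $j\ne i$. This holds whenever the probabilities are proportional to a positive increasing function of social utility, as in softmax. Under this stronger hypothesis the argument of [2] goes through, and we give it in condensed form.

**Theorem 2.** *An egoistic game that has a PSNE, nonnegative utilities, and a strongly cross-monotone, order-preserving WP function has PoA at most $m$.*

*Proof.* Let $\mathbf s$ be a PSNE with nominees $y_i$ and winning probabilities $p_i$, and put $U=\sum_i u(y_i)$. We claim that every candidate $x$ has $u(x)\le U$.

Suppose instead that $u(x)>U$ for a candidate $x$ of $\mathcal P_\ell$. We have $U\ge\sum_i u_i(y_i)$, and egoism gives $u_i(x)<u_i(y_i)$ for $i\ne\ell$. Hence $u_\ell(x)>u_\ell(y_\ell)$.

Let $p'_i$ be the probabilities after $\mathcal P_\ell$ switches to $x$. Since $u(x)>u(y_i)$ for all $i$, order preservation gives $p'_\ell\ge1/m$, and strong cross-monotonicity gives $p'_j\le p_j$ for $j\ne\ell$. By egoism, the gain of $\mathcal P_\ell$ is

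$$p'_\ell\bigl(u_\ell(x)-u_\ell(y_\ell)\bigr)+\sum_{j\ne\ell}(p_j-p'_j)\bigl(u_\ell(y_\ell)-u_\ell(y_j)\bigr)>0.$$

This contradiction proves the claim, so every profile has welfare at most $U$. Finally, order preservation gives Chebyshev's sum inequality:

$$m\,SW(\mathbf s)-U=\sum_{i<j}(p_i-p_j)\bigl(u(y_i)-u(y_j)\bigr)\ge0.\qquad∎$$

## 5. Conclusions and Future Work

Hardness of PSNE existence in general form follows from one feature of monotonicity: it restricts a group's influence on its own chances but not on those of its rivals. Strong cross-monotonicity excludes both our reduction and that of [2], so it is natural to ask whether hardness persists under it. We also leave open the question from [2] of the complexity for the fixed softmax rule.
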